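# The switching rate of least favourable signals for on-line tracking in Gaussian white noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study on-line tracking, under integrated quadratic loss, of a signal whose $k$-th derivative is bounded by $\ell$ and which is observed in white noise of small intensity $\varepsilon$. At every signal, the risk of the minimax filter falls short of the minimax risk by at least one sixth of the squared distance to the perfect splines with $O(\varepsilon^{-2/(2k+1)})$ knots. This order cannot be reduced. On an infinite horizon, the $k$-th derivative of every stationary least favourable model takes only the values $\pm\ell$ and switches at a rate of exact order $(\ell/\varepsilon)^{2/(2k+1)}$. For a stable, strictly proper rational filter without zeros on the imaginary axis, the same method shows that every stationary capacity-achieving input of the peak-limited Gaussian channel is binary with a bounded transition rate. For losses involving derivatives, least favourable signals are again perfect splines, but our bound on the number of knots is only polynomial in $1/\varepsilon$.

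**Keywords:** Gaussian white noise; On-line tracking; Least favourable prior; Perfect spline; Peak-limited channel.

## 1 Introduction and Main Results

Let a signal $S(t)$, $0\le t\le T$, be observed through

$$dX_t=S(t)dt+\varepsilon dW_t,\qquad X_0=0, \tag{1.1}$$

where $W$ is a Wiener process. The signal belongs to the class $\Sigma=\Sigma^{k,1}(\ell)$ defined by:

(i): $\sum_{j=0}^{k-1}|S^{(j)}(0)|\le c$;

(ii): $S^{(k-1)}$ is absolutely continuous, and the *input* $u=S^{(k)}$ satisfies $|u|\le\ell$.

A filter is an estimate $\widehat S(t)$ which uses only $X_s$, $s\le t$. Its risk is $E_S\|\widehat S-S\|^2$, the norm being that of $L^2[0,T]$. The minimax risk over all filters, linear or not, is denoted by $R^*$. As $\varepsilon\to0$ it has the order $\varepsilon^2\omega$, where

$$\omega=(\ell/\varepsilon)^{2/(2k+1)}$$

is the natural bandwidth of the problem.

Chow, Khasminskii and Liptser [1] attained the optimal rates for $S$ and its derivatives with a linear recursive filter; see also [2]. They found it by simulating $S^{(k-1)}$ with a Wiener process and writing down the Kalman filter. The paths of that model lie outside $\Sigma$, and the model is justified by the rates it gives. We ask what the exact signal model is.

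The minimax filter is unique, and it is the Bayes filter for a least favourable prior (Lemma 2.1; compare No and Weissman [3]). Let $Z$ be a signal drawn from this prior and $\widehat S_j(t)$ the posterior mean of $Z^{(j)}(t)$. The filtering equations [4] have the shape proposed in [1], with random gains:

$$d\widehat S_j=\widehat S_{j+1}dt+\varepsilon^{-2}\mathrm{Cov}_t\big(Z^{(j)}(t),Z(t)\big)\big(dX_t-\widehat S_0dt\big),\qquad j<k .$$

The problem is therefore to describe the prior.

If $u$ is a step function with values $\pm\ell$, its jumps are called *knots* and $S$ is called a *perfect spline*. Let $\mathcal P_N$ be the set of perfect splines in $\Sigma$ with at most $N$ knots. Let $R(S)$ be the risk of the minimax filter at $S$, and $B(\pi)$ the Bayes risk of a prior $\pi$.

**Theorem 1.1.** *Fix $k,\ell,c,T$. There are positive constants $C_1,C_2,\varepsilon_0$ such that the following holds for $\varepsilon<\varepsilon_0$ and $N=\lfloor C_1\varepsilon^{-2/(2k+1)}\rfloor$.*

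*(a) For every $S\in\Sigma$,*

$$R(S)+\tfrac16\,\mathrm{dist}^2(S,\mathcal P_N)\le R^*. \tag{1.2}$$

*(b) Every prior $\pi$ on $\Sigma$ satisfies $B(\pi)+\frac16\int\mathrm{dist}^2(S,\mathcal P_N)\,d\pi\le R^*$. In particular, every least favourable prior is carried by $\mathcal P_N$, and the minimax risk over $\mathcal P_N$ is exactly $R^*$.*

*(c) If $N'\le C_2\varepsilon^{-2/(2k+1)}$, the minimax risk over $\mathcal P_{N'}$ is at most $R^*/2$.*

Any signal can be approximated by perfect splines with sufficiently many knots, so the strength of (1.2) lies in the size of $N$. For this $N$ the distance term can be as large as the risk itself. For example, a perfect spline has squared norm at least $\mathrm{const}\cdot L^{2k+1}$ on an interval of length $L$ without knots, whence $\mathrm{dist}^2(0,\mathcal P_N)\ge\mathrm{const}\cdot N^{-2k}\asymp R^*$. Thus (b) also constrains priors that are only asymptotically least favourable.

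Our estimates are uniform in the horizon. This allows us to treat the stationary regime, which is the setting of the heuristics in [1]. We do so for the zero initial state and for signals

$$S(t)=(H*u)(t)=\int_0^tH(t-s)u(s)ds,\qquad |u|\le\ell,$$

of two kinds.

*Model I:* $H(t)=t^{k-1}/(k-1)!$. This is the class above with $c=0$.

*Model II:* $H\in C^{2k+1}[0,\infty)$; the functions $H,\dots,H^{(2k+1)}$ are integrable; $H^{(j)}(0)=0$ for $j<k-1$ and $H^{(k-1)}(0)=1$; the Fourier transform of $H$ has no real zeros.

Up to a constant factor, Model II contains every stable, strictly proper rational transfer function without zeros on the imaginary axis. Then $k$ is the relative degree.

For a law $\nu$ of the input $u(t)$, $t\in\mathbb R$, let $I_T(\nu)$ be the mutual information between $u$ and $X_t$, $t\le T$. Put $\mathcal I_T=\max_\nu I_T(\nu)$. By Duncan's formula [5], the Bayes risk is $2\varepsilon^2I_T(\nu)$, so that $R^*=2\varepsilon^2\mathcal I_T$. Least favourable models are thus the capacity-achieving inputs of the channel with filter $H$ and peak constraint $\ell$.

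**Theorem 1.2.** *Let $\varepsilon>0$ be arbitrary. In both models the limit $\mathbf C=\lim_{T\to\infty}\mathcal I_T/T$ exists, and there is a stationary $\nu$ with $I_T(\nu)/T\to\mathbf C$. Under every such $\nu$, the input is almost surely a step function with values $\pm\ell$. Its mean number of knots per unit time, $\lambda$, is finite. Moreover:*

*(a) in Model I, $C^{-1}\omega\le\lambda\le C\omega$, where $C$ depends only on $k$;*

*(b) in Model II, $\lambda\le C(1+\omega)$, and almost surely every open interval of length $C^{-1}(1+\ell^2/\varepsilon^2)^{-1}$ contains at most $2k$ knots, where $C$ depends only on $H$.*

So in the exact model, the white noise which drives $S^{(k-1)}$ in [1] is replaced by a two-valued process switching at the bandwidth of the filter.

Ozarow, Wyner and Ziv [6] showed that binary inputs have the same capacity as peak-limited ones. Their argument approximates a given input by a rapidly switching one and does not bound the transition rate. Binary schemes with few transitions have been studied since then, notably for the ideal low-pass filter [7], [8], which Model II does not include. Theorem 1.2(b) shows that in Model II a bounded rate loses nothing, and that every stationary optimal input has one. We have not found this in the literature. Honig et al. [9] proved a bang-bang theorem with finitely many switchings for a different, deterministic model with a finite-precision receiver.

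In finite dimensions, the related results are the discreteness theorems for a bounded normal mean [10] and for the scalar peak-limited channel [11], [12]. They rest on analyticity. We use instead the second variation with respect to switching times, a tool of optimal control (see [13]), and a quadratic penalization in the spirit of [14].

Our last result concerns derivatives.

**Theorem 1.3.** *Let $\Sigma=\Sigma^{k,1}(\ell)$ and $1\le m\le k-1$. Consider the loss $\sum_{j=0}^mw_j\|\widehat S_j-S^{(j)}\|^2$ with $w_j\ge0$ and $w_m=1$, and put $\bar w=\max_jw_j$. For every $\varepsilon>0$, every least favourable prior is carried by $\mathcal P_N$ with $N\le C\bar w(1+\varepsilon^{-2})^k$, where $C$ depends only on $k,\ell,c,T$.*

We do not know whether the order $\varepsilon^{-2/(2k+1)}$ holds in Theorem 1.3. We also do not compute the least favourable prior, and we do not claim that the minimax filter is finite-dimensional. Hölder exponents $\alpha<1$ and the risk at a single time are not considered.

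Section 2 explains the idea and collects facts about the Bayes filter. Theorem 1.1 is proved in Section 3, Theorem 1.2 in Section 4, and Theorem 1.3 in the Appendix (Section 5).

## 2 Heuristics and Auxiliary Filtering Problem

The idea of the proof is as follows. Half the Hessian of $R$ equals the identity minus $\varepsilon^{-2}$ times the expected posterior covariance. The subtracted operator has trace of order $T\omega$. Hence $R$ is convex in all but about $T\omega$ directions. Each group of $2k+1$ consecutive knots supplies a local direction in which the signal can be moved at little cost. At a maximum of $R$, each group must therefore use up a fixed amount of the trace.

In Sections 2 and 3, Model I allows any $c\ge0$. In Sections 2–4, $C$ denotes constants depending only on $H$, hence only on $k$ in Model I. In both models the class $\Sigma$ is convex and compact in $C^{k-1}[0,T]$. Put $G=H^{(k)}$, so that $G=0$ in Model I. Then $S^{(k)}=u+G*u$. In particular $S$ determines $u$, and $|S^{(k)}|\le C\ell$.

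For a prior $\pi$ put

$$\rho_t(Z)=\exp\Big(\varepsilon^{-2}\int_0^tZ\,dX-\tfrac12\varepsilon^{-2}\int_0^tZ^2ds\Big),\qquad \pi_t(f)=\frac{\int f\rho_t\,d\pi}{\int\rho_t\,d\pi}.$$

We write $\mathrm{Var}_t$ and $\mathrm{Cov}_t$ for moments under $\pi_t$. Let $R_\pi(S)$ be the risk of the Bayes filter $\pi_t(Z(t))$. The first two lemmas are standard; compare [3], [5].

**Lemma 2.1.** *The Bayes risk $B$ is concave and weakly continuous. If $\pi$ maximizes $B$, then $R_\pi\le B(\pi)=R^*$ on $\Sigma$, with equality on the support of $\pi$, and the Bayes filter is the unique minimax filter. The same holds for the loss of Theorem 1.3.*

**Proof:** As an infimum of linear functions, $B$ is concave. The integral $\int Z\,dX$ is defined pathwise by parts. By bounded convergence, $R_\pi(S)$ is jointly continuous in $(\pi,S)$. So $B$ is continuous and has a maximizer $\pi$.

For $\pi^\alpha=(1-\alpha)\pi+\alpha\delta_S$ we have

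$$B(\pi)\ge B(\pi^\alpha)\ge(1-\alpha)B(\pi)+\alpha R_{\pi^\alpha}(S).$$

Letting $\alpha\to0$ gives $R_\pi(S)\le B(\pi)$. Since $\int R_\pi d\pi=B(\pi)$, equality holds on the support and $R^*=B(\pi)$. Any minimax filter is Bayes for $\pi$, so it equals the posterior mean almost everywhere. □

Let $P_S$ be the law of $X$, let $Q=\int P_Zd\pi$, and let $D$ denote relative entropy.

**Lemma 2.2.** *For every prior, $R_\pi(S)=2\varepsilon^2D(P_S\|Q)$. Put $F(S)=\varepsilon^2D(P_S\|Q)$ and $\bar S=E_S\pi_T(Z)\in\Sigma$. Then for $h\in L^2[0,T]$*

$$F(S+h)-F(S)=\langle S-\bar S,h\rangle+\tfrac12\|h\|^2-\tfrac12\varepsilon^{-2}E_S\mathrm{Var}_T\langle h,Z\rangle+O(\|h\|^3), \tag{2.1}$$

$$F(S+h)-F(S)\le\langle S-\bar S,h\rangle+\tfrac12\|h\|^2. \tag{2.2}$$

**Proof:** By Itô's formula, $\int\rho_Td\pi=\rho_T(\widehat S)$, where $\widehat S$ is the Bayes filter. Hence under $P_S$

$$\log\frac{dP_S}{dQ}=\varepsilon^{-1}\int_0^T(S-\widehat S)dW+\tfrac12\varepsilon^{-2}\|S-\widehat S\|^2,$$

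which gives the first statement. Also $F(S)=\frac12\|S\|^2-\varepsilon^2E_S\log\int\rho_Td\pi$, so

$$F(S+h)-F(S)=\langle S,h\rangle+\tfrac12\|h\|^2-\varepsilon^2E_S\log\pi_T\big(e^{\langle h,Z\rangle/\varepsilon^2}\big).$$

Since $Z$ is bounded, Taylor's formula gives (2.1). Jensen's inequality gives (2.2). □

The next lemma bounds the trace at every signal, not merely on average over the prior.

**Lemma 2.3.** *If $\pi$ is least favourable and $\mathcal I=R^*/(2\varepsilon^2)$, then for every $S\in\Sigma$*

$$\varepsilon^{-2}E_S\int_0^T\mathrm{Var}_TZ(t)\,dt\le C(1+T\omega+\mathcal I).$$

**Proof:** Divide $[0,T]$ into $n=\lceil T\omega\rceil$ equal intervals. Let $\Pi$ be the orthogonal projection onto piecewise polynomials of degree less than $k$, and let $\phi_1,\dots,\phi_{kn}$ be an orthonormal basis of its range. By Taylor's formula,

$$\|Z-\Pi Z\|^2\le CT\ell^2\omega^{-2k}=C\varepsilon^2T\omega .$$

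Put $Y=\sum_i\phi_i\int\phi_idX$. Under $Q(dX)\pi_T(dZ)=\pi(dZ)P_Z(dX)$, the variable $\|Y-\Pi Z\|^2/\varepsilon^2$ is $\chi^2$ with $kn$ degrees of freedom. The relative entropy of $P_S(dX)\pi_T(dZ)$ with respect to this law is $D(P_S\|Q)$, which is at most $\mathcal I$ by Lemmas 2.1 and 2.2. The variational inequality for relative entropy gives

$$\frac1{4\varepsilon^2}E_S\pi_T\|Y-\Pi Z\|^2\le\mathcal I+\frac{kn}2\log2 .$$

Finally, $\int\mathrm{Var}_TZ(t)dt\le\pi_T\|Z-Y\|^2=\pi_T\|Z-\Pi Z\|^2+\pi_T\|\Pi Z-Y\|^2$. □

**Lemma 2.4.** *For $0<b\le T$ there is a filter whose risk on $\Sigma$ is at most*

$$C\varepsilon^2T/b+C\ell^2b^{2k}T+e .$$

*In Model I, its risk on $\mathcal P_N$, for any $N$, is at most*

$$C\varepsilon^2T/b+C\ell^2b^{2k+1}N+e. \tag{2.3}$$

*Here $e$ does not depend on $T$, and $e=O(\varepsilon^2\log(1/\varepsilon))$ as $\varepsilon\to0$, uniformly in $b\le1$. In Model I we also have $\mathcal I\ge C^{-1}\lfloor T\omega\rfloor$.*

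**Proof:** Take a bounded kernel $K$ on $[0,1]$ with $\int K=1$ and $\int s^jK(s)ds=0$ for $1\le j\le k$. Put $b_t=\min(t,b)$. Use the estimate

$$b_t^{-1}\int K\big((t-s)/b_t\big)dX_s$$

for $t\ge\min(\varepsilon^2,b)$, and zero before that time. The variance of the kernel estimate is $C\varepsilon^2/b_t$, and its bias is at most $C\ell b^k$. In Model I the bias of a perfect spline vanishes unless $(t-b_t,t)$ contains a knot. The set of such $t$ has measure at most $Nb$. Both upper bounds follow.

For the lower bound take a smooth $\phi\ne0$ supported in $(0,1)$ with $|\phi^{(k)}|\le1$. Consider the prior

$$\sum_{0\le i<\lfloor T\omega\rfloor}\pm\,\ell\omega^{-k}\phi(\omega t-i)$$

with independent symmetric signs. It produces $\lfloor T\omega\rfloor$ independent binary Gaussian channels, each with signal-to-noise ratio $\|\phi\|^2$. □

## 3 Proof of Theorem 1.1

Let $r\ge1$ and $z_0<\dots<z_{2r}$. Put

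$$L=z_{2r}-z_0,\qquad \tau_i=z_{2i},\qquad d_i=\prod_{j\ne i}(\tau_i-\tau_j)^{-1},\qquad 0\le i,j\le r .$$

The $d_i$ are the weights of the divided difference at $\tau_0,\dots,\tau_r$. We use standard facts from [15]. A divided difference of order $p$ equals $1/p!$ times an average of the $p$-th derivative. Also

$$\sum_id_i\frac{(t-\tau_i)_+^{r-1}}{(r-1)!}=(-1)^r\Lambda(t),$$

where the B-spline $\Lambda\ge0$ is supported in $[z_0,z_{2r}]$ and has integral $1/r!$. By the Cauchy–Schwarz inequality,

$$\|\Lambda\|_1^2=\frac1{r!^2}\le L\|\Lambda\|^2. \tag{3.1}$$

**Lemma 3.1.** *Let $\psi\in W^{2r,\infty}$ vanish at $z_0,\dots,z_{2r}$. Let $\Omega$ be the essential oscillation of $\psi^{(2r)}$ on $[z_0,z_{2r}]$. Then*

$$\sum_{i=0}^rd_i^2|\psi'(\tau_i)|\le\frac{\Omega}{3\,r!^2L}.$$

**Proof:** Let first $r\ge2$. The divided difference of $\psi$ at all the zeros vanishes, so $|\psi^{(2r)}|\le\Omega$ almost everywhere on the interval. Hence, for any $2r$ of the zeros, $|\psi(t)|$ is at most $\Omega/(2r)!$ times the product of the distances from $t$ to these zeros.

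Put $\sigma_l=z_{2l-1}$ for $1\le l\le r$, and $p(t)=\prod_{l=2}^{r-1}(t-\sigma_l)$. Omitting either $\sigma_r$ or $\sigma_1$, we get

$$d_i^2|\psi'(\tau_i)|\le\frac{\Omega}{(2r)!}\,|d_ip(\tau_i)|\min\big(|\tau_i-\sigma_1|,|\tau_i-\sigma_r|\big).$$

Bound the minimum by the convex combination with weights $(\tau_r-\tau_i)/L$ and $(\tau_i-\tau_0)/L$. The right side is then at most

$$\frac{\Omega}{(2r)!\,L}\big(|d_ip_1(\tau_i)|+|d_ip_2(\tau_i)|\big),$$

where $p_1(t)=p(t)(t-\sigma_1)(t-\tau_r)$ and $p_2(t)=p(t)(t-\sigma_r)(t-\tau_0)$.

Each of $p_1,p_2$ is monic of degree $r$. Each either vanishes at $\tau_i$ or has exactly $r-i$ zeros to the right of $\tau_i$. Since $d_i$ has the sign $(-1)^{r-i}$, the numbers $d_ip_1(\tau_i)$ are nonnegative. Their sum is the divided difference of $p_1$, which is $1$. The same holds for $p_2$. The total is therefore at most $2\Omega/((2r)!L)$, and $(2r)!\ge6\,r!^2$.

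Now let $r=1$ and $z_1-z_0=\theta L$. In the notation of divided differences,

$$\psi'(z_0)=-\theta L\big(\psi[z_0,z_0,z_1]-\psi[z_0,z_1,z_2]\big)=-\frac{\theta L}2\int\psi''(f_1-f_2).$$

Here $f_1$ is the triangular density on $[z_0,z_1]$ with mode $z_0$, and $f_2$ is the triangular density on $[z_0,z_2]$ with mode $z_1$. Their overlap is

$$\int_0^1\min\big(2(1-x),2\theta x\big)dx=\frac{\theta}{1+\theta}.$$

Hence $|\psi'(z_0)|\le\frac12\Omega L\,\theta/(1+\theta)$. The same bound with $1-\theta$ in place of $\theta$ holds at $z_2$. By concavity the sum is at most $\Omega L/3$. Finally, $d_0^2=d_1^2=L^{-2}$. □

We do not yet know that the inputs of interest are step functions. Call $t\in(0,T)$ a *switching point* of $u$ if $t$ has no neighbourhood on which $u=\ell$ a.e., and none on which $u=-\ell$ a.e. If there are finitely many switching points, then $u$ is a step function with values $\pm\ell$, and these points are its knots.

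**Lemma 3.2.** *Let $|u|\le\ell$, let $\psi\in W^{2r,\infty}[0,T]$, and let $\Phi$ be continuous on $[0,T]^2$. Suppose that*

$$\int\psi v+\tfrac12\iint\Phi(s,t)v(s)v(t)\,ds\,dt\le o(\|v\|_1^2) \tag{3.2}$$

*as $\|v\|_1\to0$ with $|u+v|\le\ell$. Then for any switching points $z_0<\dots<z_{2r}$,*

$$\sum_{i,j}d_id_j\Phi(\tau_i,\tau_j)\le\frac{\Omega}{6\ell\,r!^2L}.$$

**Proof:** Scaling $v$ in (3.2) gives $\int\psi v\le0$ for all admissible $v$. So $u=\ell\,\mathrm{sign}\,\psi$ a.e. on $\{\psi\ne0\}$, and $\psi$ vanishes at every switching point.

Let $J$ be an open interval containing a switching point $\tau$. We claim that for either sign and all small $\eta>0$ there is an admissible $v$ of that sign, supported in $J$, with

$$\|v\|_1=\eta,\qquad\int|\psi v|\le\frac{\eta^2}{4\ell}\sup_J|\psi'| .$$

Consider the positive sign; the other is symmetric. The set $J\cap\{u<\ell\}$ has positive measure. If $\psi=0$ on a part of it of positive measure, take for $v$ a multiple of $\ell-u$ on that part. Otherwise $\psi<0$ somewhere in $J$. Since $\psi(\tau)=0$, there is a zero of $\psi$ in $J$ with $\psi<0$ immediately to one side of it. There $u=-\ell$. Take $v=2\ell$ on the adjacent interval of length $\eta/(2\ell)$. This proves the claim.

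Choose disjoint intervals $J_i\ni\tau_i$ and such perturbations with $\int v_i=\eta d_i$. Insert their sum in (3.2) and divide by $\eta^2$. Let $\eta\to0$, and then shrink the $J_i$. We obtain

$$\sum_{i,j}d_id_j\Phi(\tau_i,\tau_j)\le\frac1{2\ell}\sum_id_i^2|\psi'(\tau_i)| .$$

It remains to apply Lemma 3.1. □

The main estimate holds for all $\varepsilon$ and $T$.

**Lemma 3.3.** *For every $S\in\Sigma$ there is $S_*\in\Sigma$ such that*

$$R(S)+\tfrac16\|S-S_*\|^2\le R^*$$

*and the input of $S_*$ is a step function with values $\pm\ell$. The number of its knots is at most $C(1+T\omega+\mathcal I)$ in Model I, and at most $C(1+T+T\omega+\mathcal I)$ in Model II. In Model II, any $2k+1$ knots span an interval of length at least $\delta=C^{-1}(1+\ell^2/\varepsilon^2)^{-1}$.*

**Proof:** 1. Let $\pi$ be least favourable, so that $F=R/2$. Let $S_*$ maximize $F(\cdot)-\frac1{12}\|\cdot-S\|^2$ on $\Sigma$. Comparison with $S$ gives

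$$R(S)+\tfrac16\|S-S_*\|^2\le R(S_*)\le R^*.$$

Perturb the input of $S_*$ by $v$, and put $h=H*v$. By (2.1), the maximized functional changes by $\langle y,h\rangle+\frac12q(h)+O(\|v\|_1^3)$, where

$$y=\tfrac56S_*+\tfrac16S-\bar S_*,\qquad q(h)=\tfrac56\|h\|^2-\varepsilon^{-2}E_{S_*}\mathrm{Var}_T\langle h,Z\rangle .$$

Put $H_s(t)=H(t-s)\mathbf 1_{\{t>s\}}$, which depends continuously on $s$ in $L^2[0,T]$. Then (3.2) holds with $\psi(s)=\langle y,H_s\rangle$, and with $\Phi(s,t)$ the bilinear form of $q$ evaluated at $H_s,H_t$.

2. We bound the oscillation of $\psi^{(2k)}$. The function $y$ is a difference of two members of $\Sigma$, so $y^{(k)}=a+G*a$ with $|a|\le2\ell$. Define

$$(\mathcal Af)(t)=f(t)+\int_t^TG(s-t)f(s)ds .$$

Differentiation gives $(-1)^k\psi^{(k)}=\mathcal Ay$. Therefore

$$(-1)^k\psi^{(2k)}=a+G*a+\frac{d^k}{dt^k}\int_t^TG(s-t)y(s)ds .$$

In Model I the last two terms vanish.

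In Model II, $|y^{(j)}|\le C\ell$ for $j\le k$. The derivative of $G*a$ is $G(0)a+G'*a$. The derivative of the last term is a linear combination of $y,\dots,y^{(k)}$ and $\int_t^TG^{(k+1)}(s-t)y(s)ds$. Both terms are thus Lipschitz with constant $C\ell$.

Consequently, on an interval of length $L$,

$$\Omega\le4\ell(1+C_0L). \tag{3.3}$$

Here and below $C_0$ is a constant depending only on $H$, and $C_0=0$ in Model I.

3. Let $z_0<\dots<z_{2k}$ be switching points of the input of $S_*$. Take $r=k$ and $h=\sum_id_iH_{\tau_i}$. By Taylor's formula for $H$,

$$h=(-1)^k(\Lambda+G*\Lambda).$$

By (3.1),

$$\|h\|^2\ge\|\Lambda\|^2-2\|G\|_\infty\|\Lambda\|_1^2\ge(1-C_0L)\|\Lambda\|^2 .$$

Moreover $\langle h,Z\rangle=\pm\langle\Lambda,\mathcal AZ\rangle$. Define a measure $V$ on $[0,T]$ by

$$V(dt)=\varepsilon^{-2}E_{S_*}\mathrm{Var}_T\big((\mathcal AZ)(t)\big)\,dt .$$

The Cauchy–Schwarz inequality gives

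$$q(h)\ge\Big(\tfrac56(1-C_0L)-V([z_0,z_{2k}])\Big)\|\Lambda\|^2 .$$

On the other hand, Lemma 3.2, (3.3) and (3.1) give $q(h)\le\frac23(1+C_0L)\|\Lambda\|^2$. Hence

$$V([z_0,z_{2k}])+\tfrac32C_0L\ge\tfrac16. \tag{3.4}$$

4. Any $n$ switching points yield $\lfloor(n-1)/(2k)\rfloor$ such intervals with disjoint interiors. Summing (3.4), we get

$$n\le2k\big(1+6V([0,T])+9C_0T\big).$$

The norm of $\mathcal A$ in $L^2$ is at most $1+\|G\|_1$. So Lemma 2.3 gives $V([0,T])\le C(1+T\omega+\mathcal I)$. This proves that the switching points are finite in number and obey the stated bounds.

In Model II we have $|\mathcal AZ|\le C\ell$, so $V([z_0,z_{2k}])\le C\ell^2\varepsilon^{-2}L$. Then (3.4) gives $L\ge\delta$. □

We now complete the proof of Theorem 1.1. Lemma 2.4 with $b=1/\omega$ gives $\mathcal I\le CT\omega+O(\log(1/\varepsilon))$. So Lemma 3.3 implies (a).

Integrating (1.2) and using $B(\pi)\le\int R\,d\pi$ gives the inequality in (b). Since $\mathcal P_N$ is closed, it carries every least favourable prior. The minimax risk over $\mathcal P_N$ is then at least the Bayes risk $R^*$ of such a prior, and so it equals $R^*$.

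For (c), apply (2.3) with $b=\mu/\omega$. The minimax risk over $\mathcal P_{N'}$ is at most

$$\varepsilon^2\big(CT\omega/\mu+C\mu^{2k+1}N'+O(\log(1/\varepsilon))\big),$$

whereas $R^*\ge2C^{-1}\varepsilon^2\lfloor T\omega\rfloor$. Choose first $\mu$ large, then $C_2$ small, and then $\varepsilon_0$ small. □

## 4 Stationary Regime: Proof of Theorem 1.2

Let $U=\{u\in L^\infty(\mathbb R):|u|\le\ell\}$ with the weak* topology. It is compact and metrizable. Let $\theta_su=u(s+\cdot)$. The map from $u$ to the signal on $[0,M]$ is continuous. By Lemmas 2.1 and 2.2, $I_M(\nu)$ is concave and weakly continuous in $\nu$.

**Lemma 4.1.** *There is a function $\gamma(M)=o(M)$, $M\to\infty$, such that for all laws $\nu$ on $U$ and all $s\ge0$*

$$I_{s+M}(\nu)-I_s(\nu)\le I_M(\theta_s\nu)+\gamma(M).$$

**Proof:** Let $X^-$ and $X^+$ be the increments of $X$ on $[0,s]$ and on $[s,s+M]$. The left side equals $I(u;X^+\mid X^-)$, and $X^-,X^+$ are independent given $u$. On $[s,s+M]$ write $S=\widetilde S+g$. Here $\widetilde S$ is the response to the input after time $s$, and $g$ is the response to the input on $[0,s]$.

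In Model I, $g$ is a polynomial of degree less than $k$. Split $X^+$ into its component $Y$ along such polynomials and the orthogonal component $Y^\perp$. The latter does not involve $g$, so

$$I(u;Y^\perp\mid X^-)\le I(u;Y^\perp)\le I_M(\theta_s\nu).$$

There is a polynomial $\widehat g$ of degree less than $k$, computed from $X^-$, such that

$$E\int_s^{s+M}(S-\widehat g)^2dt\le C(\ell^2+\varepsilon^2)(1+M)^{2k+1}.$$

For $s\le1$ take $\widehat g=0$. For $s>1$ extrapolate the least squares fit on $[s-1,s]$. Since $Y$ has dimension $k$, the Gaussian entropy bound gives $I(u;Y\mid X^-,Y^\perp)=O(\log M)$, uniformly in $s$ and $\nu$.

In Model II, let $\widetilde Q$ be the output law for the signal $\widetilde S$. Then

$$I(u;X^+\mid X^-)\le I(u;X^+)\le E\,D(P_{\widetilde S+g}\|\widetilde Q).$$

All signals are bounded by $C\ell$, and $|g(s+t)|\le\ell\int_t^\infty|H|$. By (2.2), the last expression is at most

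$$I_M(\theta_s\nu)+C\ell^2\varepsilon^{-2}\int_0^M\!\!\int_t^\infty|H(x)|\,dx\,dt .$$

The double integral is $o(M)$. □

The proof of the theorem has three steps.

1. *Existence.* Put $\mathbf C=\limsup\mathcal I_T/T$. By Lemma 2.4, $\mathbf C\le C\omega$. Let $\nu^T$ maximize $I_T$, and put $\bar\nu^T=T^{-1}\int_0^T\theta_t\nu^Tdt$.

Apply Lemma 4.1 at the times $s,s+M,\dots$ below $T$, and integrate over $s\in[0,M]$. Concavity gives

$$M\mathcal I_T\le M\mathcal I_M+T\big(I_M(\bar\nu^T)+\gamma(M)\big).$$

Take a sequence $T\to\infty$ along which $\mathcal I_T/T\to\mathbf C$ and $\bar\nu^T$ converges to a law $\nu$. This law is stationary, and

$$M\mathbf C-\gamma(M)\le I_M(\nu)\le\mathcal I_M$$

for every $M$. Thus both $I_M(\nu)/M$ and $\mathcal I_M/M$ tend to $\mathbf C$.

2. *Structure of every optimal law.* Let $\nu$ be stationary with $I_T(\nu)/T\to\mathbf C$. Let $u$ have law $\nu$, and let $S$ be its signal on $[0,T]$.

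The signals having the knot properties listed in Lemma 3.3 form a compact set. Let $S_*$ be a measurably chosen nearest point to $S$ in this set. Let $u_*$ be its input, extended by $u$ outside $[0,T]$. Lemma 3.3 gives

$$E\|S-S_*\|^2\le6\big(R^*-ER(S)\big)\le12\varepsilon^2\big(\mathcal I_T-I_T(\nu)\big)=o(T). \tag{4.1}$$

Let $s$ be uniform on $[0,T-1]$ and independent of $u$. Along a subsequence, $(\theta_su,\theta_su_*)$ converges in law to a pair $(\tilde u,\tilde u_*)$. By stationarity, $\tilde u$ has law $\nu$. We show that $\tilde u=\tilde u_*$ almost surely.

In Model I, let $\phi$ be smooth with compact support. With probability tending to one,

$$\int\phi\;\theta_s(u-u_*)=(-1)^k\int\phi^{(k)}\,\theta_s(S-S_*).$$

In Model II, let $\phi(t)=H(x-t)\mathbf 1_{\{t<x\}}$ for a fixed $x$. With probability tending to one,

$$\int\phi\;\theta_s(u-u_*)=(S-S_*)(s+x).$$

In both cases the right side tends to zero in probability by (4.1). Both families of test functions span a dense subspace of $L^1(\mathbb R)$; in Model II this is Wiener's Tauberian theorem. Hence $\tilde u=\tilde u_*$.

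For an open interval $J$, let $n_J(u)$ be the number of knots in $J$. Put $n_J(u)=\infty$ if $u$ is not a step function with values $\pm\ell$ on $J$. This function is lower semicontinuous on $U$, because step functions with boundedly many knots form a compact subset of $L^1(J)$. If $N_T$ denotes the bound on the number of knots in Lemma 3.3, then

$$\lambda=E\,n_{(0,1)}(\tilde u)\le\liminf_{T\to\infty}\frac{N_T}{T-1}.$$

Since $\mathbf C\le C\omega$, this is at most $C\omega$ in Model I and at most $C(1+\omega)$ in Model II.

In Model II we may assume $\delta\le1$. Lower semicontinuity then gives $n_{(0,\delta)}(\tilde u)\le2k$ almost surely. By stationarity the same holds for all rational translates of $(0,\delta)$, and hence for all translates.

3. *Lower bound in Model I.* The expected number of knots in $(0,T)$ is $\lambda T$. Average (2.3) over $\nu$, divide by $T$, and let $T\to\infty$. With $b=\mu/\omega$ we get

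$$2\mathbf C\le C\omega/\mu+C\mu^{2k+1}\lambda .$$

By Lemma 2.4, $\mathbf C\ge C^{-1}\omega$. Choosing $\mu$ large, depending only on $k$, gives the lower bound on $\lambda$. □

## 5 Appendix

We prove Theorem 1.3. Put $r=k-m$ and $\varkappa=1+\varepsilon^{-2}$. In this section $C$ depends on $k,\ell,c,T$.

Let $\pi$ be least favourable, and let $S$ belong to its support. By Lemma 2.1, $S$ maximizes the risk of the filter $\widehat S_j(t)=\pi_t(Z^{(j)}(t))$. Put $\Delta_j=S^{(j)}-\widehat S_j$.

1. *Expansion of the risk.* Replace $S$ by $S+h$, where $h=H*v$, keeping $W$ fixed. The posterior weights at time $t$ are multiplied by $e^{\xi_t}$, where $\xi_t=\varepsilon^{-2}\int_0^thZ\,ds$. Hence $\widehat S_j$ changes by $a_j+\frac12b_j+O(\|v\|_1^3)$. Here $a_j=\mathrm{Cov}_t(Z^{(j)}(t),\xi_t)$, and $b_j$ is the joint third cumulant of $Z^{(j)}(t),\xi_t,\xi_t$ under $\pi_t$. They satisfy

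$$|a_j|\le C\varkappa\|h\|_1,\qquad|b_j|\le C\varkappa^2\|h\|_1^2 .$$

Half the risk changes by

$$\sum_jw_j\int_0^TE_S\,\Delta_j(h^{(j)}-a_j)\,dt+\tfrac12q(h)+O(\|v\|_1^3),$$

where

$$q(h)=\sum_jw_j\int_0^TE_S\big[(h^{(j)}-a_j)^2-\Delta_jb_j\big]dt .$$

Since $h$ has zero initial values, $\|h\|_1\le C\|h^{(m)}\|_1$. Therefore

$$q(h)\ge\|h^{(m)}\|^2-C\bar w\varkappa^2\|h^{(m)}\|_1^2. \tag{5.1}$$

Condition (3.2) holds with $\Phi(s,t)$ the bilinear form of $q$ at $H_s,H_t$. This kernel is continuous because $m\le k-1$. The function $\psi$ is

$$\psi=\sum_jw_j\mathcal J^{k-j}e_j-\mathcal J^kg,\qquad(\mathcal Jf)(t)=\int_t^Tf(s)\,ds,$$

where $e_j=E_S\Delta_j$ and

$$g(s)=\varepsilon^{-2}\sum_jw_j\int_s^TE_S\big[\Delta_j(t)\,\mathrm{Cov}_t(Z^{(j)}(t),Z(s))\big]dt .$$

2. *Regularity of $\psi$.* Put $Z_0=S$, and let $Z_1,Z_2,\dots$ be independent samples from $\pi_t$. Write $\langle\cdot\rangle_t$ for the expectation over these samples and over $P_S$. Call $\langle P\rangle_t$ an *average of order $i$* if $P$ is a polynomial in the values $Z_a^{(j)}(t)$ with $j\le i$.

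The posterior density $p_t(z)$ with respect to $\pi$ satisfies

$$dp_t(z)=\varepsilon^{-2}p_t(z)\big(z(t)-\widehat S_0(t)\big)\big(dX_t-\widehat S_0(t)dt\big).$$

Apply Itô's formula to a product of $n$ such densities. If $P$ involves $Z_0,\dots,Z_n$ and has order less than $k$, we obtain for almost every $t$

$$\frac d{dt}\langle P\rangle_t=\langle\dot P\rangle_t+\varepsilon^{-2}\Big\langle P\sum_{0\le a<b\le n}(Z_a-Z_{n+1})(t)\,(Z_b-Z_{n+2})(t)\Big\rangle_t. \tag{5.2}$$

So an average of order $i$ belongs to $W^{k-i,\infty}$, and its $p$-th derivative is $O(\varkappa^p)$ for $p\le k-i$.

We have $e_j=\langle Z_0^{(j)}-Z_1^{(j)}\rangle_t$, and we define $e_k$ by the same formula. By (5.2), $e_j'-e_{j+1}$ is $\varepsilon^{-2}$ times an average of order $j$. Iterating, we find that $e_m^{(r)}-e_k$ is Lipschitz with constant $C\varkappa^{r+1}$. Note that $|e_k|\le2\ell$.

For $j<m$, the derivative of order $2r+1$ of $\mathcal J^{k-j}e_j$ involves at most $r$ derivatives of $e_j$. It is therefore bounded by $C\varkappa^r$.

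Next, put $\Gamma=\sum_jw_j(Z_0^{(j)}-Z_1^{(j)})(Z_2^{(j)}-Z_3^{(j)})$. Then $\varepsilon^2g(s)=\int_s^T\langle\Gamma(t)Z_2(s)\rangle_tdt$. For $p\le r$,

$$\varepsilon^2g^{(p)}(s)=\int_s^T\langle\Gamma(t)Z_2^{(p)}(s)\rangle_tdt-\sum_{i=0}^{p-1}\frac{d^{p-1-i}}{ds^{p-1-i}}\langle\Gamma(s)Z_2^{(i)}(s)\rangle_s .$$

The $i$-th average has order $\max(m,i)$, so all these derivatives exist, and $|g^{(p)}|\le C\bar w\varkappa^r$. Because $r\le k-1$, the derivative of order $2r+1$ of $\mathcal J^kg$ involves at most $r$ derivatives of $g$.

Altogether, $(-1)^r\psi^{(2r)}$ is the sum of $e_k$ and a Lipschitz function with constant $C\bar w\varkappa^k$. On an interval of length $L$ this gives

$$\Omega\le4\ell+C\bar w\varkappa^kL. \tag{5.3}$$

3. *Spacing of the knots.* Take $2r+1$ switching points of the input of $S$, spanning a length $L$. For $h=\sum_id_iH_{\tau_i}$ we have $h^{(m)}=(-1)^r\Lambda$. Lemma 3.2, together with (3.1), (5.1) and (5.3), yields

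$$\frac1{r!^2L}-C\bar w\varkappa^2\le\frac2{3\,r!^2L}+C\bar w\varkappa^k .$$

Since $k\ge2$, it follows that $L\ge1/(C\bar w\varkappa^k)$. So there are at most $C\bar w\varkappa^k$ switching points, and $S$ is a perfect spline with at most that many knots. □
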